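\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\xhdr}[1]{\vspace{2mm}\noindent{\bf #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\epsilon}
\newcommand{\gap}{\mathtt{gap}}
\newcommand{\cost}{\mathtt{cost}}
\newcommand{\Unif}{\mathtt{Uniform}}
\newcommand{\VirtUCB}{\mathtt{VirtUCB}}
\newcommand{\KL}{\mathrm{KL}}

\title{The Bandit Survey Problem via Uniform Sampling\\ and Wald's Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the bandit survey problem of Abraham, Alonso, Kandylas and Slivkins, an algorithm polls $k$ crowds to find the answer to a multiple-choice question. Those authors show that if some mixture of the crowds favors the correct answer by a margin $f^*$, then $O((f^*)^{-(k+2)}\sqrt{\log T})$ queries suffice in expectation, where $T$ is the time horizon. Their proof is a reduction to Lipschitz bandits.

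We give an elementary proof, under a page long, which improves the bound to $O(k^2(f^*)^{-2})$. The algorithm asks a uniformly random crowd, and the analysis is one variance computation. We also use this computation to give a self-contained proof of their guarantee against the best single crowd, and we derive bi-criteria versions of both results.
\end{abstract}

\section{Introduction}

A requester on a crowdsourcing platform usually collects several opinions on a question before trusting the most popular one. When workers come from several populations of unknown quality, she must decide both whom to ask and when to stop. Abraham, Alonso, Kandylas and Slivkins~\cite{AAKS} formalized this as the \emph{bandit survey problem}. They proved two upper bounds for crowd selection, one against the best single population (the \emph{deterministic benchmark}) and one against the best mixture of populations (the \emph{randomized benchmark}).

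\xhdr{Our focus.}
Our main subject is the bound for the randomized benchmark, whose proof is much the longer of the two. That proof treats every mixture as a bandit arm. It shows that the quality of a mixture is concave and Lipschitz, runs UCB1 on successively finer grids of mixtures, and converts a high-probability regret bound into a bound on the stopping time through a martingale concentration inequality. We show that all of these steps can be dropped.

\xhdr{The model.}
There are $k\ge2$ \emph{crowds} and $n\ge2$ \emph{options}. In each round a \emph{crowd-selection algorithm} chooses a crowd $i$, pays a known cost $c_i>0$, and sees a fresh sample from an unknown distribution $\D_i$ over the options. All the $\D_i$ have the same unique mode $x^*$, the correct answer. \emph{Uniform costs} means $c_i=1$ for all $i$.

A \emph{single-crowd stopping rule} $R_0$, possibly randomized, reads a stream of answers, decides when to stop, and reports a most frequent answer. With several crowds one runs $k+1$ independent copies of $R_0$: one per crowd, and a \emph{pooled} copy that reads every answer. The first copy to stop ends the survey and supplies the output. We write $\cost(\A|R_0)$ for the expected total cost of algorithm $\A$ under this composite rule. The benchmarks use a single copy of $R_0$. Their expected cost is $\cost(i|R_0)$ if they always ask crowd $i$, and $\cost(\mu|R_0)$ if they draw each round's crowd independently from a distribution $\mu$. All these definitions are from~\cite{AAKS}.

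\xhdr{Our approach: do not learn the mixture.}
Since the crowds share a mode, each of them gives $x^*$ a positive margin over every rival option. Margins therefore cannot cancel, and the uniform mixture keeps at least a $1/k$ share of the margin of any other mixture. What remains is a question about one stream of i.i.d.\ answers, and Wald's second-moment identity settles it.

\xhdr{Our contributions.}

\xhdr{(1)} We prove the randomized-benchmark theorem of \cite[Section~6]{AAKS}, for the same stopping rule, without any bandit algorithm or tail inequality. The exponent drops from $k+2$ to $2$, and the dependence on $n$ and on the horizon disappears. This confirms the conjecture in~\cite{AAKS} that their algorithm for uniform costs can be substantially improved.

\xhdr{(2)} We prove the deterministic-benchmark theorem of \cite[Section~4.2]{AAKS}, for the same algorithm, without invoking the analysis of UCB1. The gain here is modest. Our proof needs only a one-sided tail bound for one crowd, and its constants do not depend on $n$, but it is about as long as the textbook argument.

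\xhdr{(3)} We derive bi-criteria statements as in \cite[Section~7]{AAKS}. These need two adjustments to the definitions, which we spell out.

\xhdr{Preliminaries and notation.}
Logarithms are natural. The \emph{gap} of a vector $v\in\mathbb{R}^n$ is its largest coordinate minus its second largest:
\[ \gap(v)=\max_x\,\min_{y\ne x}\,(v(x)-v(y)). \]
This formula shows that $\gap(av)=a\,\gap(v)$ for $a\ge0$, and that
\begin{equation}\label{eq:lip}
|\gap(u)-\gap(v)|\le\min\left\{\|u-v\|_1,\ \sqrt2\,\|u-v\|_2\right\},
\end{equation}
because each difference of two coordinates obeys these bounds. Let $\eps_i=\gap(\D_i)$. For a distribution $\mu$ over crowds, let $\D_\mu=\sum_i\mu_i\D_i$ and $f(\mu)=\gap(\D_\mu)$. Let $\mu^*$ maximize $f$, and put $f^*=f(\mu^*)$.

For a stream of answers $X_1,X_2,\dots$, let $V_s=e_{X_1}+\dots+e_{X_s}$ be the vector of vote counts, where the $e_x$ are the unit vectors. Call $L_s=\gap(V_s)$ the \emph{lead}, so that $L_s/s$ is the empirical gap. We have $L_0=0$, and $|L_s-L_{s-1}|\le1$ by~\eqref{eq:lip}.

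\xhdr{Map of the paper.}
Sections~\ref{sec:single} and~\ref{sec:rand} contain the entire proof for the randomized benchmark. Section~\ref{sec:det} treats the deterministic benchmark, and Section~\ref{sec:bi} the bi-criteria objective. Related work and open questions follow in Sections~\ref{sec:related} and~\ref{sec:open}.

\section{A warm-up: one stream of answers}\label{sec:single}

Suppose $X_1,X_2,\dots$ are i.i.d.\ with a distribution $\D$ of gap $\eps>0$. The rule used in~\cite{AAKS} for the randomized benchmark has a quality parameter $C\ge0$ and a horizon $T$:
\begin{equation}\label{eq:rule}
\text{stop at the first $s\ge1$ such that}\quad L_s>C\sqrt s\quad\text{or}\quad s=T.
\end{equation}

\begin{theorem}\label{thm:single}
The expected stopping time of rule~\eqref{eq:rule} is at most $(C+3)^2/\eps^2$.
\end{theorem}

The proof rests on the fact that the lead grows at rate $\eps$, up to a square-root error, even when it is observed at a stopping time.

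\begin{lemma}\label{lm:wald}
Let $N\ge0$ be a bounded random integer. Suppose each event $\{N\ge s\}$ is determined by $X_1,\dots,X_{s-1}$ and by randomness independent of the stream. Then
\[ \E\,|L_N-\eps N|\ \le\ \sqrt2\;\E\,\|V_N-N\D\|_2\ \le\ \sqrt{2\,\E[N]}. \]
\end{lemma}

\begin{proof}
The first inequality is~\eqref{eq:lip}, since $\eps N=\gap(N\D)$. For the second, write
\[ V_N-N\D=\textstyle\sum_{s\ge1}1_{\{N\ge s\}}\,(e_{X_s}-\D). \]
The vector $e_{X_s}-\D$ has mean zero and is independent of $1_{\{N\ge s\}}$ and the earlier summands jointly. So the cross terms vanish when we square, and
\[ \E\,\|V_N-N\D\|_2^2=\textstyle\sum_{s\ge1}\Pr[N\ge s]\,(1-\|\D\|_2^2)\le\E[N]. \]
Now apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Let $N\ge1$ be the stopping time. The rule had not stopped one answer earlier, so $L_N\le C\sqrt{N-1}+1\le(C+1)\sqrt N$. By Lemma~\ref{lm:wald} and Jensen's inequality,
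\[ \eps\,\E[N]\ \le\ \E[L_N]+\sqrt{2\,\E[N]}\ \le\ (C+3)\sqrt{\E[N]}.\qedhere \]
\end{proof}

\section{Crowd selection against the best mixture}\label{sec:rand}

Let $\Unif$ be the algorithm that picks a crowd uniformly at random, independently in each round.

\begin{theorem}[$\Unif$]\label{thm:rand}
Assume uniform costs, and let $R_0$ be rule~\eqref{eq:rule}. Then
\[ \cost(\Unif|R_0)\ \le\ k^2\,(C+3)^2\,(f^*)^{-2}. \]
\end{theorem}

\begin{proof}
The pooled copy of $R_0$ reads i.i.d.\ answers from $\D=\frac1k\sum_i\D_i$. Fix an option $y\ne x^*$. Each difference $\D_i(x^*)-\D_i(y)$ is positive and each $\mu^*_i$ is at most $1$, so
\[ \D(x^*)-\D(y)\ \ge\ \frac1k\sum_i\mu_i^*\,\bigl(\D_i(x^*)-\D_i(y)\bigr)\ \ge\ \frac{f^*}{k}. \]
Thus $\gap(\D)\ge f^*/k$. Apply Theorem~\ref{thm:single} to the pooled copy. The other copies can only end the survey sooner.
\end{proof}

\xhdr{Comparison with the original statement.}
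The theorem in~\cite{AAKS} asserts that some algorithm has cost $O((f^*)^{-(k+2)}\sqrt{\log T})$ under this stopping rule. Since $f^*\le1$, Theorem~\ref{thm:rand} implies this for all $T\ge2$, with a constant depending on $C$ and $k$. The original constant depends on these too: no copy can stop before round $\min(T,C^2)$, and the grid argument brings in factors depending on $k$ and $n$.\footnote{No constant depending on $C$ alone would work. Take $C=1$ and $T=k$. Let one randomly placed crowd always answer $x^*$, so that $f^*=1$, and let the others be almost uniform on $n\gg k^2$ options. Stopping before round $T$ requires a repeated answer. For any algorithm, with constant probability the first $\lfloor k/2\rfloor$ rounds miss the good crowd and contain no repetition. So the cost is $\Omega(k)$.} When $f^*\le0.9$ we can even absorb our factor $k^2$, since then $k^2\le49\,(f^*)^{-k}$.

\section{Crowd selection against the best crowd}\label{sec:det}

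Matching the best crowd up to an \emph{additive} term does call for adaptivity. The algorithm $\VirtUCB$ of~\cite{AAKS} asks each crowd once. In each round $t>k$ it then asks a crowd with the largest index
\[ I_{i,t}=c_i^{-1/2}\left(L_s/s+\sqrt{8\log t\,/s}\right), \]
where $s$ is the number of answers obtained so far from crowd $i$, and $L_s$ is the lead in that crowd's stream. Let $r_i=\eps_i/\sqrt{c_i}$, let $i^*$ maximize $r_i$, and put $\Delta_i=r_{i^*}-r_i$.

\begin{theorem}[$\VirtUCB$]\label{thm:det}
Let $R_0$ be any single-crowd stopping rule that reads at most $T\ge2$ answers, and let $A=\sqrt{8\log T}+20$. Then
\[ \cost(\VirtUCB|R_0)\ \le\ \cost(i^*|R_0)+\sum_{i\ne i^*}\left(A^2\Delta_i^{-2}+18\,c_i\right). \]
\end{theorem}

The sum is $O(\Lambda\log T)$ with $\Lambda=\sum_{i\ne i^*}(c_i\Delta_i)^{-2}$, as stated in~\cite{AAKS}, because $\Delta_i\le c_{i^*}^{-1/2}$. The constant is absolute for uniform costs. In general it depends on the costs, as it must: scaling all costs up makes $\Lambda$ smaller.

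Besides Lemma~\ref{lm:wald}, we use McDiarmid's inequality~\cite{McD}. If $Z$ is a function of $s$ independent variables, and changing any one of them changes $Z$ by at most $2$, then
\begin{equation}\label{eq:mcd}
\Pr\left[Z\ge\E[Z]+u\sqrt{2s}\right]\le e^{-u^2}\qquad\text{for all }u\ge0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Draw each crowd's stream, and all random seeds, in advance. The copy of $R_0$ attached to $i^*$ ends the survey no later than it would stop if it read its stream alone. So we spend at most $\cost(i^*|R_0)$ on this crowd in expectation. The pooled copy limits the survey to $T$ rounds. It remains to bound what we spend on the other crowds.

\emph{The best crowd is rarely underrated.} Call a round $t>k$ \emph{bad} if $I_{i^*,t}<r_{i^*}$, and let $B$ count the bad rounds. If round $t$ is bad, then the stream of $i^*$ satisfies $\eps_{i^*}s-L_s>\sqrt{8s\log t}$ for some $1\le s<t$. For fixed $s$, the left-hand side has mean at most $\sqrt{2s}$ by Lemma~\ref{lm:wald}, and one answer changes it by at most $2$ by~\eqref{eq:lip}. By~\eqref{eq:mcd}, this event has probability at most $\exp(-(2\sqrt{\log t}-1)^2)\le e^3t^{-3}$, where we used $(2a-1)^2\ge3a^2-3$. Hence $\E[B]\le e^3\sum_{t\ge3}t^{-2}<8$.

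\emph{The other crowds are rarely asked.} Fix $i\ne i^*$. We may assume that $\delta=\sqrt{c_i}\,\Delta_i$ is positive. Let $N$ be the number of times crowd $i$ is asked, and let $m=\E[N]$. On the stream of crowd $i$, define
\[ \Phi_s=(\eps_i+\delta)\,s-L_s-\sqrt{8s\log T}. \]
If crowd $i$ has given $s$ answers and is asked in a round $t$ that is not bad, then $\Phi_s\le0$. Indeed, either $s=0$, or $I_{i,t}\ge I_{i^*,t}\ge r_{i^*}=c_i^{-1/2}(\eps_i+\delta)$. From the last such round onwards, crowd $i$ gives at most $B+1$ answers, and each raises $\Phi$ by at most $\delta+2$. Therefore
\[ \Phi_N\le(\delta+2)(B+1). \]
Whether crowd $i$ is asked an $s$-th time is determined by its first $s-1$ answers, the other streams and the seeds. So Lemma~\ref{lm:wald} applies to $N$, and taking expectations gives
\[ \delta m\ \le\ \sqrt{2m}+\sqrt{8m\log T}+9\delta+18. \]
If $m\ge1$, this yields $m\le A\sqrt m/\delta+9\le m/2+A^2/(2\delta^2)+9$. So in all cases $m\le A^2/\delta^2+18$. Multiply by $c_i$ and sum over $i\ne i^*$.
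\end{proof}

\section{Bi-criteria guarantees}\label{sec:bi}

In the bi-criteria formulation, costs are uniform and the benchmark may also choose its stopping rule, subject to a horizon $T$ and a worst-case error rate $\rho$. We adjust the formulation of~\cite{AAKS} in two ways. Neither affects the preceding sections.

First, a rule that must answer by round $T$ has worst-case error at least $\frac12$, as one sees by letting the gap tend to $0$. To keep the statement from being vacuous for $\rho<\frac12$, we regard a stop in round $T$ as a timeout, and define an \emph{error} to be a wrong output before round $T$. Let $\mathcal{R}(\rho,T)$ be the set of single-crowd rules that read at most $T$ answers and err with probability at most $\rho$ on every distribution of positive gap. It contains all the benchmark rules allowed in~\cite{AAKS}.

Second, under adaptive selection the pooled stream is not i.i.d., so the error guarantee of $R_0$ does not apply to it. In part (a) below we therefore replace the pooled copy with a clock that stops in round $T$.

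We assume $\rho\le\frac13$, since otherwise an error bound of $(k+1)\rho$ says nothing.

\begin{theorem}[bi-criteria bounds]\label{thm:bi}
Assume uniform costs, $T\ge2$ and $0<\rho\le\frac13$. Let $R\in\mathcal{R}(\rho,T)$.
\begin{itemize}
\item[(a)] With $R_0=R$ and the clock, $\VirtUCB$ errs with probability at most $k\rho$, and its expected cost is at most $\cost(i^*|R)+O(\Lambda\log T)$.
\item[(b)] Let $R_0$ be rule~\eqref{eq:rule} with $C=\sqrt2+\sqrt{2\log(T/\rho)}$, and let $b=\cost(\mu^*|R)$. Then $\Unif$ errs with probability at most $(k+1)\rho$, and
\[ \cost(\Unif|R_0)\le O(k^2\log T)\cdot\min(b^2,\,nb). \]
\end{itemize}
The implied constants are absolute.
\end{theorem}

The bound in~\cite{AAKS} corresponding to (b) is $O(\log T\log\frac1\rho)\,b^{1+k/2}$ for fixed $k$. It follows because $b\ge1$ and $k\ge2$.

To bound $b$ from below we use a standard change-of-measure inequality \cite[Lemma~1]{KCG}. If $\D,\D'$ have the same support, $N$ is an almost surely finite stopping time, and the event $E$ is determined by time $N$, then
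\begin{equation}\label{eq:kl}
\E_{\D}[N]\cdot\KL(\D,\D')\ \ge\ d\bigl(\Pr\nolimits_{\D}[E],\,\Pr\nolimits_{\D'}[E]\bigr),
\end{equation}
where $d$ is the binary relative entropy. For $N\le T$ this extends by continuity to the case where the support of $\D$ is contained in that of $\D'$. It extends to randomized rules by the convexity of $d$.

\begin{proof}[Proof of Theorem~\ref{thm:bi}]
For part (a), each of the $k$ copies reads a prefix of an i.i.d.\ stream with mode $x^*$, so a union bound gives the error rate. The proof of Theorem~\ref{thm:det} used the pooled copy only as a clock, so the cost bound still holds.

In part (b), all $k+1$ streams are i.i.d.\ with mode $x^*$. A copy errs after $s$ answers only if $Z_s=\max_{y\ne x^*}(V_s(y)-V_s(x^*))$ exceeds $C\sqrt s$. If $\D$ is the distribution of its stream, then $Z_s\le\sqrt2\,\|V_s-s\D\|_2$, so $\E[Z_s]\le\sqrt{2s}$ by Lemma~\ref{lm:wald}. Now~\eqref{eq:mcd} gives $\Pr[Z_s>C\sqrt s]\le\rho/T$. Summing over $s$ and over the copies gives the error rate.

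For the cost, run $R$ on $\D=\D_{\mu^*}$. If it times out with probability at least $\frac16$, then our cost is at most $T\le6b$. Otherwise, the event $E$ that $R$ outputs $x^*$ before round $T$ has $\Pr_\D[E]\ge\frac56-\rho\ge\frac12$. Let $p>q$ be the two largest probabilities in $\D$, and obtain $\D'$ by replacing both with their average. Then $\Pr_{\D'}[E]\le\rho$, because $\D'$ is a limit of distributions with a unique mode other than $x^*$, and $\Pr[E]$ is a polynomial in the distribution. Bounding relative entropy by the $\chi^2$ divergence,
\[ \KL(\D,\D')\le\frac{(f^*)^2}{p+q}\le\min\bigl(f^*,\,n(f^*)^2\bigr). \]
Put $\ell=\log\frac1\rho\ge1$. By~\eqref{eq:kl}, $b\cdot\KL(\D,\D')\ge d(\frac12,\rho)=\frac12\log\frac1{4\rho(1-\rho)}=\Omega(\ell)$. It follows that $(f^*)^{-2}=O(\min(b^2,nb)/\ell)$. Since $(C+3)^2=O(\ell\log T)$, Theorem~\ref{thm:rand} completes the proof.
\end{proof}

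\section{Related work}\label{sec:related}

The closest work is~\cite{AAKS}. The model, the stopping rules, $\VirtUCB$ and the coupling that opens the proof of Theorem~\ref{thm:det} are theirs. Uniform sampling also appears there, as a baseline that is shown to lose a factor of about $k$ against the best crowd. Theorem~\ref{thm:rand} is consistent with that lower bound. A follow-up paper~\cite{AAKPSS} analyzes similar square-root stopping rules using tail inequalities and union bounds. We know of no earlier proof of the randomized-benchmark theorem other than the original one.

Both ingredients of our proof are old. The variance computation in Lemma~\ref{lm:wald} is Wald's second identity~\cite{Wald,CRT} applied to vectors, and its use for square-root boundaries goes back at least to~\cite{BF,CRT}. In sequential design and best-arm identification, the optimal allocation also maximizes a minimum of linear functions with nonnegative coefficients~\cite{Chernoff,GK}. It is folklore in that setting that the uniform allocation loses at most a factor of $k$. Our contribution is to notice that these two facts suffice for the randomized benchmark.

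In Section~\ref{sec:det}, setting aside the rounds in which the best arm is underrated is the standard first step in the analysis of UCB1~\cite{ACF}. We use Lemma~\ref{lm:wald} where that analysis uses confidence bounds for the other arms.

Recent papers study sequential querying of costly sources for binary questions~\cite{Li}, and the value of knowing which source produced each sample~\cite{ILMTX}. Their models and benchmarks differ from the ones considered here.

\section{Open questions}\label{sec:open}

\xhdr{The number of crowds.}
The factor $k^2$ in Theorem~\ref{thm:rand} comes from diluting the best mixture. Can an equally simple adaptive algorithm achieve cost $O((C^2+\mathrm{poly}(k))\,(f^*)^{-2})$ under the same stopping rule?

\xhdr{Non-uniform costs.}
Competing with the randomized benchmark under unequal costs was left open in~\cite{AAKS}. Our argument does not resolve this, since uniform sampling may spend most of its budget on an expensive crowd that the best mixture ignores.

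\end{document}
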